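\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[textheight=8.5in,textwidth=6.5in]{geometry}
\usepackage{hyperref}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mahat}{\widehat{\mathbf{A}}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\md}{\mathbf{D}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mf}{\mathbf{F}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mk}{\mathbf{K}}
\newcommand{\ml}{\mathbf{L}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mn}{\mathbf{N}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mr}{\mathbf{R}}
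\newcommand{\ms}{\mathbf{S}}
\newcommand{\mt}{\mathbf{T}}
\newcommand{\matu}{\mathbf{U}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mDelta}{\mathbf{\Delta}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\mPsi}{\mathbf{\Psi}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{Triangular Factorizations of Sparse Poly-Conditioned Matrices\\ Faster than Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ma$ be an $n\times n$ poly-conditioned matrix with $O(n)$ nonzero entries of $O(\log n)$ bits, in an arbitrary pattern. We give a randomized algorithm that writes down, to inverse polynomial accuracy, the QR factorization of $\ma$, its Cholesky factorization if it is positive definite, and its LU factorization if its leading principal submatrices are also poly-conditioned. It uses $\Otil(n^{2+(\omega-2)/(\omega-1)})$ bit operations. This is $o(n^\omega)$ for every matrix multiplication exponent $\omega>2$, and it is $O(n^{11/5+\eta})$ for every $\eta>0$ with the recent bound of $9/4$ on that exponent. If operations on $\Otil(n)$-bit numbers have unit cost, then $\Otil(n^2)$ operations suffice, which is nearly the size of the output. More generally, the same bounds hold for solving $n$ poly-conditioned linear systems whose matrices arise from a sparse matrix by sparse rank-one updates that are known in advance. The proof realizes a nested family of submatrices through shifts of one sparse symmetric matrix, and packs all the shifted systems into one block-Hankel system.
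\end{abstract}

\section{Introduction}

The standard way to prepare a matrix for repeated use is to factor it as $\ml\mr$, $\mc\mc^\top$ or $\mq\mr$ with triangular factors $\ml,\mr,\mc$. For dense matrices this takes $\Otil(n^\omega)$ operations \cite{BH74,DDH07}. Sparsity is known to help when the graph of the matrix has small separators \cite{LRT79,AY13}. For typical sparse graphs, however, every elimination order fills in a constant fraction of the matrix \cite{LRT79}, and elimination is then no faster than on a dense input.

For one linear system the situation is different. Peng and Vempala \cite{PV21} solved sparse poly-conditioned systems in $o(n^\omega)$ bit operations with a block Krylov method. Nie \cite{Nie22} improved their bound to $\Otil(n^2\nu^{(\omega-2)/(\omega-1)})$, where $\nu$ is the number of nonzero entries, and Kelner \cite{Kel26} recently reached $\Otil(n\nu)$. These algorithms do not produce a factorization. Ghadiri \cite{Gha23} pointed out that block Krylov solvers lose their advantage on large batches of systems because their inverse operator consists of long numbers. He proposed to repair this by computing an explicit matrix $\mx$ with short entries and $\mx\mx^*\approx\ma^{-1}$, and stated two conjectures on Hankel matrices as a route to it.

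We show that such a factor, and even the triangular one, can be computed within the bound that Nie obtained for a single system. Triangular factors ask for more than a batch of solves with $\ma$. Column $t$ of $\mr^{-1}$ solves a system in the leading $t\times t$ submatrix of $\ma$, so the $n$ columns involve $n$ different matrices. Our main theorem therefore concerns changing matrices. For poly-conditioned inputs we obtain the following; see also Table~\ref{tab:times}.

\begin{enumerate}
\item Any $n$ systems whose matrices arise from a sparse matrix by sparse rank-one updates, given in advance, can be solved together in $\Otil(n^2\nu^{(\omega-2)/(\omega-1)})$ bit operations. Here $n\le\nu=O(n^{\omega-1})$ counts the nonzero entries of the first matrix and of the update vectors. The right-hand sides are arbitrary.
\item The Cholesky and QR factors and the inverses of the triangular factors can be written down in the same time. So can the LU factors, when the leading principal submatrices are poly-conditioned.
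\item All of this takes $\Otil(n\nu)$ arithmetic operations if numbers of $\Otil(n)$ bits are allowed. For $\nu=O(n)$ this is optimal up to logarithmic factors.
\end{enumerate}

To our knowledge, no bound below $n^\omega$ was known for the problems in the first two items, in either cost model, for general sparsity patterns and arbitrary polynomial condition numbers.

\begin{table}[t]
\caption{Cost of the triangular factorizations, and of solving $n$ systems related by known sparse updates, for poly-conditioned inputs with $O(n)$ nonzero entries. Factors $n^{\eta}$, for arbitrarily small $\eta>0$, are omitted.}
\label{tab:times}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Bit operations & With $\omega\approx 9/4$ & Arithmetic operations\\
\hline
One solve per system \cite{Kel26} & $n^3$ & $n^3$ & $n^3$\\
\hline
Dense methods \cite{BH74,DDH07} & $n^\omega$ & $n^{2.25}$ & $n^\omega$\\
\hline
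This paper & $n^{2+(\omega-2)/(\omega-1)}$ & $n^{2.2}$ & $n^2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:related} discusses earlier work. In Section~\ref{sec:krylov} we solve one system whose matrix is a polynomial in $\ma$. Section~\ref{sec:key} gives an identity that reduces many shifted systems to this one. Section~\ref{sec:nested} turns nested submatrices into shifts, and Section~\ref{sec:main} proves the main theorems. We conclude in Section~\ref{sec:conclusion}. The error analysis of two classical recursions is in Appendix~\ref{sec:app}.

\subsection{Notation and Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $[n]$ for $\{1,\dots,n\}$, and $\ve_t$ for a standard basis vector. The principal submatrix of $\ma$ on a set $S$ is $\ma_S$, so $\ma_{[t]}$ is the leading $t\times t$ submatrix. We abbreviate $\ma-z\mi$ to $\ma-z$. An LU factorization is written $\ml\mr$, with $\ml$ unit lower triangular and $\mr$ upper triangular.

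We use fixed-point arithmetic. A matrix has \emph{bit complexity} $\ell$ if its entries are multiples of $2^{-\ell}$ of absolute value at most $2^\ell$. One parameter $\ell\ge\log_2 n$ bounds the bit complexity of the input, the logarithm of the norms of the inverses, and the number of correct output bits. \textbf{The notation $\Otil$ hides factors $\ell^{O(1)}$.} In the poly-conditioned case $\ell=O(\log n)$, and these factors are polylogarithmic. An arithmetic operation is an addition, multiplication, rounded division or comparison. On $\beta$-bit numbers it takes $\beta\log^{O(1)}\beta$ bit operations.

We fix $\omega\in(2,3]$ such that $s\times s$ rational matrices can be multiplied by a bilinear algorithm with $O(s^\omega)$ operations. The exponent over $\mathbb{Q}$ equals the exponent over $\mathbb{C}$, so every $\omega>9/4$ is admissible by \cite{Ope26}; see also \cite{ABZ26}. With fast polynomial multiplication, a block Toeplitz or block Hankel matrix with $d\times d$ blocks of size $O(s)$ can be multiplied exactly by a matrix with $O(s)$ columns in $\Otil(ds^\omega)$ operations. The numbers in this computation are longer than those of the input by at most a polylogarithmic factor.

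We use two probabilistic results.

\begin{fact}[Minami's estimate \cite{Min96,GV07}]
\label{fact:minami}
Let $\ma\in\R^{N\times N}$ be symmetric, and let $\md$ be diagonal with independent entries uniform on $[-\eta,\eta]$. For any interval $J$, the probability that $\ma+\md$ has at least two eigenvalues in $J$, counted with multiplicity, is at most $\frac12\big(\pi N|J|/(2\eta)\big)^2$.
\end{fact}

\begin{fact}[Sparse subspace embeddings \cite{NN13,Coh16}]
\label{fact:ose}
For $k\le N$ one can sample, in nearly linear time, a matrix $\mg\in\{0,\pm1\}^{N\times s}$ with $k\le s\le k\log^{O(1)}N$ and $\log^{O(1)}N$ nonzero entries per row, with the following property. For each fixed subspace of dimension at most $k$, with probability at least $1-1/(10N)$, all $\vy$ in the subspace satisfy $\norm{\mg^\top\vy}\ge\norm{\vy}/2$.
\end{fact}

The next two lemmas are fixed-point versions of classical algorithms. We prove them in Appendix~\ref{sec:app}.

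\begin{lemma}
\label{lem:dense}
Let $\mm\in\R^{s\times s}$ have bit complexity $\beta\ge\log_2(2s)$, and suppose $\|\mm_{[t]}^{-1}\|\le2^\beta$ for all $t\in[s]$. The LU factors of $\mm$ and their inverses have norm $2^{O(\beta)}$, and they are $2^{O(\beta)}$-Lipschitz functions of $\mm$ on a ball of radius $2^{-O(\beta)}$. They can be computed to error $2^{-\beta}$ with $\Otil(s^\omega)$ operations on numbers of $\beta\log^{O(1)}(2s)$ bits.
\end{lemma}

Let $\mDelta$ be the block shift matrix with $d\times d$ blocks of size $s$, which has identity blocks just below the diagonal and zero blocks elsewhere.

\begin{lemma}
\label{lem:toeplitz}
Let $d$ be a power of two and $\beta\ge\log_2(2ds)$. Let $\mv,\mb$ have $ds$ rows, $O(s)$ columns and bit complexity $\beta$, and let $\mSigma$ be a symmetric signed permutation matrix. Suppose that the solution $\mt$ of
\[
\mt-\mDelta\mt\mDelta^\top=\mv\mSigma\mv^\top
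\]
satisfies $2^{-\beta}\mi\preceq\mt\preceq2^\beta\mi$. Then $\mt^{-1}\mb$ can be computed from $\mv,\mSigma,\mb$ to error $2^{-\beta}$ with $\Otil(ds^\omega)$ operations on numbers of $\beta\log^{O(1)}(2ds)$ bits.
\end{lemma}

\section{Results}
\label{sec:results}

Our main result is a solver for a sequence of systems that is known in advance.

\begin{theorem}
\label{thm:main}
Let $\mm_0\in\R^{n\times n}$ and $\vu_t,\vv_t,\vb_t\in\R^n$, for $t\in[n]$, be given with bit complexity $\ell$. Suppose that $\mm_0$ and the vectors $\vu_t,\vv_t$ have at most $\nu$ nonzero entries in total, where $n\le\nu=O(n^{\omega-1})$. Suppose also that the matrices
\[
\mm_t=\mm_0+\sum_{k\le t}\vu_k\vv_k^\top
\]
satisfy $\|\mm_t^{-1}\|\le2^\ell$ for $0\le t\le n$. There is a Las Vegas algorithm that computes vectors $\vx_t$ with $\|\vx_t-\mm_t^{-1}\vb_t\|\le2^{-\ell}$ for all $t\in[n]$, using
\[
\Otil\big(n^2\nu^{(\omega-2)/(\omega-1)}\big)
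\]
expected bit operations. With another setting of its parameter, it uses $\Otil(n\nu)$ expected arithmetic operations on $\Otil(n)$-bit numbers.
\end{theorem}

For poly-conditioned inputs the bit complexity is polynomially smaller than $n^\omega$ whenever $\nu$ is polynomially smaller than $n^{\omega-1}$. The factorizations follow from suitable choices of the updates.

\begin{theorem}
\label{thm:factor}
Let $\ma$ have $n$ rows, bit complexity $\ell$ and at most $\nu$ nonzero entries, where $n\le\nu=O(n^{\omega-1})$. Each of the following can be computed explicitly, to error $2^{-\ell}$ in operator norm, by a Las Vegas algorithm within either bound of Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $\ma$ is square and $\|\ma_{[t]}^{-1}\|\le2^\ell$ for all $t\in[n]$: the LU factors $\ml,\mr$ and their inverses.
\item If $\ma$ is symmetric and $\ma\succeq2^{-\ell}\mi$: the Cholesky factor $\mc$ and its inverse.
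\item If $\ma$ has at most $n$ columns and $\ma^\top\ma\succeq2^{-\ell}\mi$: the factors $\mq,\mr$ of the thin QR factorization with positive diagonal, and $\mr^{-1}$.
\end{enumerate}
For any symmetric $\ma\succeq0$, with no bound on its condition number, a lower triangular $\mc$ with $\norm{\ma-\mc\mc^\top}\le2^{-\ell}$ can be computed within the same bounds.
\end{theorem}

In part 2, the matrix $\mx=\mc^{-\top}$ has $\Otil(1)$-bit entries and $\mx\mx^\top\approx\ma^{-1}$. This is the kind of factor sought in \cite{Gha23}. We neither use nor prove the two Hankel conjectures of that paper.

Both theorems rest on a solver for shifted systems with unrelated right-hand sides.

\begin{theorem}
\label{thm:shift}
Let $\ma\in\R^{N\times N}$ be symmetric with at most $\nu$ nonzero entries, where $\nu\ge N$, and let $m\le N$ be a power of two. Let $z_0,\dots,z_{m-1}\in\R$ satisfy $|z_j-z_k|\ge2^{-\ell}$ for $j\ne k$ and $\|(\ma-z_j)^{-1}\|\le2^\ell$ for all $j$. Let $\mb_0,\dots,\mb_{m-1}\in\R^{N\times r}$ with $r\le N/m$. Suppose all these data have bit complexity $\ell\ge\log_2N$. With probability at least $3/4$, all the matrices $(\ma-z_j)^{-1}\mb_j$ can be computed to error $2^{-\ell}$ with
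\[
\Otil\big(\nu N+N^\omega m^{1-\omega}\big)
\]
arithmetic operations on $\Otil(m)$-bit numbers.
\end{theorem}

This is the cost of one run of a block Krylov solver with $m$ steps, which needs $\Otil(m)$-bit numbers even for a single system. Theorem~\ref{thm:shift} puts these bits to use. We compute only the sum $\sum_j(\ma-z_j)^{-1}\mb_j$, but to $\Otil(m)$ bits. Since the shifts are distinct, each of the $m$ terms can then be recovered by multiplications with $\ma$ alone.

To apply this, we need the submatrices of $\ma$ to look like shifts. A large diagonal entry effectively deletes a row and a column. We create such entries by attaching new coordinates whose diagonal entries are very close to some of the shifts and far from the others. If the shifts are arranged like the points of a Cantor set, then $O(\log m)$ new coordinates per row, with $\Otil(1)$-bit entries, delete that row for any prescribed initial segment of the shifts.

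\section{Motivation and Related Work}
\label{sec:related}

\subsection{Sparse Elimination and Inverse Maintenance}

Nested dissection \cite{LRT79} and its combination with fast matrix multiplication \cite{AY13} need small separators and choose the elimination order themselves. In Theorem~\ref{thm:factor} both the pattern and the order are arbitrary. This matters when the order has a meaning, as in Gram--Schmidt orthogonalization of given columns. For a positive definite matrix with condition number $\kappa$, one can also compute each column of the inverse factor by an iterative method. That takes $\Otil(n\nu\sqrt\kappa)$ operations, which beats $n^\omega$ only when $\kappa$ is a small power of $n$.

Theorem~\ref{thm:main} is an offline form of inverse maintenance. Algorithms that exploit advance knowledge of the updates are studied in \cite{SM10,BNS19}, and the bit complexity of inverse maintenance in \cite{GPV23}. The dense data structures in these works spend $n^\omega$ time on the first inverse. Our last step, which handles a short run of updates with the Woodbury identity, is the usual one.

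\subsection{Block Krylov Solvers and Batches}

Over finite fields, block Krylov methods compute the whole inverse of a sparse matrix faster than matrix multiplication \cite{EGG07,CK22}. Over the reals, the method of \cite{PV21,Nie22} with $m$ steps works with $\Otil(m)$-bit numbers and spends $\Otil(n^\omega m^{2-\omega})$ bit operations on a block of $n/m$ right-hand sides. Repeating this for $m$ blocks costs more than $n^\omega$. This is the obstacle identified in \cite{Gha23}. The conjectures there were projected to give exponents between $2.341$ and $2.365$ for batches of $n^{0.95}$ to $n^{0.99}$ systems, with $\omega\approx2.373$ and $\nu=O(n)$. The special case of Theorem~\ref{thm:main} without updates gives the exponent $2.272$ for $n$ systems with that value of $\omega$. Kelner's algorithm \cite{Kel26} is faster than ours for one system, but running it $n$ times costs $\Otil(n^2\nu)$.

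\subsection{Origins of the Tools}

Section~\ref{sec:krylov} follows the plan of \cite{EGG07,PV21}: perturb the matrix, take a sparse random starting block, and solve a block-Hankel system. We allow a polylogarithmic surplus of Krylov vectors. This lets us replace the anti-concentration arguments of \cite{PV21,Nie22} by a short proof based on Newman's rational approximation of the sign function \cite{New64}. Lemma~\ref{lem:toeplitz} uses the recursion of Morf \cite{Mor80} and Bitmead and Anderson \cite{BA80} in a form that needs no compression of generators \cite{JM10}. A recursion of this kind was analyzed in fixed-point arithmetic in \cite{PV21}.

It is well known that shifted systems with a \emph{common} right-hand side share a Krylov space \cite{FG98}. The link between a system in $\prod_j(\ma-z_j)$ and shifted systems through partial fractions appears in work on Sylvester equations \cite{DS91}, and our tree of polynomials is that of fast interpolation \cite{BM74}. What we add is the recovery of many unrelated solutions from one accurate sum, and the encoding of nested submatrices by shifts.

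\section{Solving One System in a Polynomial of the Matrix}
\label{sec:krylov}

In this section $\ma\in\R^{N\times N}$ is symmetric, has bit complexity $O(\ell)$ and at most $\nu$ nonzero entries with $\nu\ge N$, and satisfies $\norm{\ma}\le2$. We assume that any two of its $N$ eigenvalues differ by at least a known number $\gamma=2^{-O(\ell)}$. Let $1\le m\le N$, and sample $\mg\in\R^{N\times s}$ from Fact~\ref{fact:ose} with $k=\lceil N/m\rceil$. Thus $s=\Otil(N/m)$.

\begin{lemma}
\label{lem:krylov}
There are a power of two $d=\Otil(m)$ and a number $\sigma=2^{-\Otil(m)}$, depending only on $N,m,\gamma$, such that with probability at least $9/10$ the matrix
\[
\mk=\begin{bmatrix}\mg&\ma\mg&\cdots&\ma^{d-1}\mg\end{bmatrix}
\]
satisfies $\|\mk^\top\vy\|\ge\sigma\norm{\vy}$ for all $\vy\in\R^N$.
\end{lemma}

\begin{proof}
Split the sorted eigenvalues into $m'\le m$ groups of at most $k$ consecutive ones. Let $\mPi_a$ be the spectral projection for group $a$. By Fact~\ref{fact:ose} and a union bound, with probability at least $9/10$ we have $\|\mg^\top\mPi_a\vy\|\ge\norm{\mPi_a\vy}/2$ for all $a$ and $\vy$. Assume this event.

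We approximate the projections by rational functions. Let $J=\lceil\log_2(8/\gamma)\rceil$. Choose an integer $e=O(\log N)$ so that $2\cdot9^{-e}\norm{\mg}\le1/(4\sqrt m)$ for every possible $\mg$, and put
\[
p(x)=\prod_{j=0}^J(x+2^{-j})^e,\qquad \theta(x)=\frac{p(x)^2}{p(x)^2+p(-x)^2}.
\]
Let $x\in[2^{-J},1]$. Every ratio $|x-2^{-j}|/(x+2^{-j})$ is at most $1$, and one of them is at most $1/3$. Hence $|p(-x)|\le3^{-e}p(x)$, so $1-\theta(x)=\theta(-x)\le9^{-e}$. For every real $x$, the denominator of $\theta$ is at least $p(0)^2=2^{-eJ(J+1)}$.

For $1\le a<m'$, let $\tau_a$ be the midpoint of the gap after group $a$, and set $\theta_a(x)=\theta((x-\tau_a)/4)$. Set $\theta_0=1$, $\theta_{m'}=0$ and $f_a=\theta_{a-1}-\theta_a$. Every eigenvalue $\lambda$ has $2^{-J}\le|\lambda-\tau_a|/4\le1$, so
\[
\norm{f_a(\ma)-\mPi_a}\le2\cdot9^{-e}.
\]
Let $Q$ be the product of the denominators of $\theta_1,\dots,\theta_{m'-1}$. Then $Q\ge2^{-eJ(J+1)m}$ on $\R$. Each $P_a=f_aQ$ is a polynomial of degree at most $2e(J+1)m$, and the absolute values of its coefficients sum to at most $2^{O(eJm)}$. Let $d$ be the least power of two greater than $2e(J+1)m$.

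Given $\vy$, put $\vy'=Q(\ma)\vy$ and choose $a$ with $\norm{\mPi_a\vy'}\ge\norm{\vy'}/\sqrt m$. Then
\[
\|\mg^\top P_a(\ma)\vy\|=\|\mg^\top f_a(\ma)\vy'\|\ge\frac{\norm{\vy'}}{2\sqrt m}-\frac{\norm{\vy'}}{4\sqrt m}\ge2^{-\Otil(m)}\norm{\vy}.
\]
The vector on the left is a linear combination of the blocks of $\mk^\top\vy$ with the coefficients of $P_a$. Its norm is therefore at most $2^{O(eJm)}\|\mk^\top\vy\|$.
\end{proof}

The rational functions occur only in this proof; the algorithm does not compute them. We now observe that replacing $\ma$ by a polynomial of degree $m$ in $\ma$ does not change the cost of the block Krylov method.

\begin{lemma}
\label{lem:poly}
Let $q(x)=\prod_{j=0}^{m-1}(x-z_j)$, where each $z_j$ has bit complexity $O(\ell)$ and $\|(\ma-z_j)^{-1}\|\le2^{O(\ell)}$. Let $\mw$ have $N$ rows, at most $N/m$ columns and bit complexity $O(m\ell)$, and let $C$ be a constant. On the event of Lemma~\ref{lem:krylov}, we can compute $q(\ma)^{-1}\mw$ to error $2^{-Cm\ell}$ with $\Otil(\nu N+N^\omega m^{1-\omega})$ operations on $\Otil(m)$-bit numbers.
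\end{lemma}

\begin{proof}
The matrix $\mh=\mk^\top q(\ma)\mk$ is block Hankel. Its block $(i,j)$, for $0\le i,j<d$, is $\mh_{i+j}=\mg^\top\ma^{i+j}q(\ma)\mg$. It may be singular and indefinite, so we regularize. For a power of two $\tau$ chosen below, let
\[
\mt=\mh^\top\mh+\tau\mi,\qquad \my'=\mk\,\mt^{-1}\mh^\top\mk^\top\mw .
\]

\emph{Accuracy.} Let $\vw$ be a column of $\mw$, and put $\vy=q(\ma)^{-1}\vw$ and $\vc=\mt^{-1}\mh^\top\mk^\top\vw$. The vector $\vc$ minimizes $\|\mh\vc-\mk^\top\vw\|^2+\tau\norm{\vc}^2$. By Lemma~\ref{lem:krylov} there is $\vc^*$ with $\mk\vc^*=\vy$ and $\norm{\vc^*}\le\norm{\vy}/\sigma$, and it satisfies $\mh\vc^*=\mk^\top\vw$. Therefore
\[
\sigma\norm{q(\ma)(\mk\vc-\vy)}\le\|\mk^\top q(\ma)(\mk\vc-\vy)\|=\|\mh\vc-\mk^\top\vw\|\le\sqrt\tau\,\norm{\vy}/\sigma .
\]
Both $\|q(\ma)^{-1}\|$ and $\norm{\vy}$ are at most $2^{O(m\ell)}$. So some $\tau=2^{-\Otil(m)}$ makes $\|\my'-q(\ma)^{-1}\mw\|\le2^{-Cm\ell-1}$.

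\emph{Structure.} For $i,j\ge1$, the sums defining the blocks of $\mh^\top\mh$ telescope:
\[
\mt_{i,j}-\mt_{i-1,j-1}=\mh_{d-1+i}^\top\mh_{d-1+j}-\mh_{i-1}^\top\mh_{j-1}.
\]
Let $\mv_1$ and $\mv_2$ be the block columns with top block zero and with blocks $\mh_{d-1+i}^\top$ and $\mh_{i-1}^\top$, respectively, for $i\ge1$. Let $\mv_3$ be the first block column of $\mi$, and let $\mv_4$ be the first block column of $\mt$ with its top block halved. Then
\[
\mt-\mDelta\mt\mDelta^\top=\mv_1\mv_1^\top-\mv_2\mv_2^\top+\mv_3\mv_4^\top+\mv_4\mv_3^\top .
\]
Also $\tau\mi\preceq\mt\preceq2^{\Otil(m)}\mi$ and $\norm{\mk}\le2^{\Otil(m)}$. Thus Lemma~\ref{lem:toeplitz}, with a large enough $\beta=\Otil(m)$, applies $\mt^{-1}$ accurately enough to give $\my'$ to error $2^{-Cm\ell-1}$.

\emph{Cost.} The blocks $\mh_i$, the product $\mk^\top\mw$, and the final product with $\mk$ (by Horner's rule) need $O(d+m)$ multiplications of $\ma$, $\mg$ or $\mg^\top$ by matrices with at most $s$ columns. These take $\Otil(d\nu s)=\Otil(\nu N)$ operations, and are exact on $\Otil(m)$-bit numbers. Forming $\mv_4$, multiplying by $\mh^\top$, and applying Lemma~\ref{lem:toeplitz} take $\Otil(ds^\omega)=\Otil(N^\omega m^{1-\omega})$ operations.
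\end{proof}

\section{Key Identity for Shifted Systems}
\label{sec:key}

Let $\mx_j=(\ma-z_j)^{-1}\mb_j$ for $0\le j<m$, where $m$ is a power of two. A \emph{dyadic interval} is a node of the complete binary tree on $\{0,\dots,m-1\}$, viewed as a set of leaves. For such an interval $I$ define
\[
q_I(x)=\prod_{j\in I}(x-z_j),\qquad \my_I=\sum_{j\in I}\mx_j,\qquad \mw_I=q_I(\ma)\my_I .
\]
In particular $\mw_{\{j\}}=\mb_j$. The next lemma shows that $\mw_I$ can be computed going up the tree and $\my_I$ going down, without solving any system in $\ma$.

\begin{lemma}[Key Identity]
\label{lem:key}
Let $I$ have children $I'$ and $I''$. Let $f$ be the polynomial of degree less than $|I''|$ that agrees with $1/q_{I'}$ at the roots of $q_{I''}$. Let $g$ be the polynomial of degree less than $|I'|$ that agrees with $1/q_{I''}$ at the roots of $q_{I'}$. Then
\begin{align}
\mw_I&=q_{I''}(\ma)\mw_{I'}+q_{I'}(\ma)\mw_{I''},\label{eq:up}\\
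\my_{I'}&=f(\ma)\mw_{I'}+g(\ma)\big(q_{I''}(\ma)\my_I-\mw_{I''}\big),\qquad \my_{I''}=\my_I-\my_{I'}.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{eq:up} follows from $q_I=q_{I'}q_{I''}$ and $\my_I=\my_{I'}+\my_{I''}$. The polynomial $fq_{I'}+gq_{I''}-1$ has degree less than $|I|$ and vanishes at $|I|$ distinct points, so it is zero. Hence
\[
\my_{I'}=f(\ma)q_{I'}(\ma)\my_{I'}+g(\ma)q_{I''}(\ma)\my_{I'}.
\]
Now substitute $q_{I'}(\ma)\my_{I'}=\mw_{I'}$ and $q_{I''}(\ma)\my_{I'}=q_{I''}(\ma)\my_I-\mw_{I''}$.
\end{proof}

\begin{algorithm}[t]
\textbf{Input:} symmetric $\ma$, shifts $z_0,\dots,z_{m-1}$, matrices $\mb_0,\dots,\mb_{m-1}$\\
Add a small random diagonal matrix to $\ma$\\
Compute $\mw_I$ for all dyadic $I$, from the leaves to the root, by \eqref{eq:up}\\
For the root $I$, compute $\my_I=q_I(\ma)^{-1}\mw_I$ by Lemma~\ref{lem:poly}\\
Compute $\my_I$ for all dyadic $I$, from the root to the leaves, by \eqref{eq:down}\\
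\Return $\my_{\{0\}},\dots,\my_{\{m-1\}}$
\caption{Solving Shifted Systems}
\label{alg:shift}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
We analyze Algorithm~\ref{alg:shift}. After scaling by a power of two and increasing $\ell$ by a constant factor, we may assume $\norm{\ma}\le1$ and $|z_j|\le1$.

Let $\eta=2^{-c\ell}$ for a large constant $c$, and let $\md$ be as in Fact~\ref{fact:minami}. Put $\gamma=\eta^2/(500N^2)$. Cover $[-2,2]$ by at most $3/\gamma$ intervals of length $4\gamma$ so that any two points at distance at most $2\gamma$ lie in a common interval. By Fact~\ref{fact:minami}, all eigenvalue gaps of $\ma+\md$ exceed $2\gamma$, except with probability at most
\[
\frac3\gamma\cdot\frac{2\pi^2N^2\gamma^2}{\eta^2}<\frac18 .
\]
Rounding $\md$ to $O(\ell)$ bits leaves gaps of at least $\gamma$, and the rounded matrix can be sampled directly. Replacing $\ma$ by $\ma+\md$ at most doubles each $\|(\ma-z_j)^{-1}\|$. By the resolvent identity it changes each $\mx_j$ by at most $2^{-\ell-1}$ if $c$ is large. From now on $\ma$ denotes the perturbed matrix. With probability at least $3/4$, it meets the assumptions of Section~\ref{sec:krylov} and the event of Lemma~\ref{lem:krylov} holds.

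Line 3 is carried out exactly, on $O(m\ell)$-bit numbers. For line 5 we represent $f$ and $g$ in Newton form. The shifts lie in $[-1,1]$ and are $2^{-\ell}$ apart. So the divided differences are at most $2^{O(|I|\ell)}$, and computing them takes $O(|I|^2)$ operations and amplifies rounding errors by at most $2^{O(|I|\ell)}$. Evaluating \eqref{eq:down} by Horner's rule therefore multiplies the error in $\my_I$ by at most $2^{O(|I|\ell)}$, and adds at most $2^{O(m\ell)}$ times the rounding unit. The sizes $|I|$ along a path from the root sum to less than $2m$. Hence error $2^{-Cm\ell}$ at the root, and working precision $Cm\ell$, give error $2^{-\ell-1}$ at every leaf for a suitable constant $C$.

At a node $I$, equations \eqref{eq:up} and \eqref{eq:down} use $O(|I|)$ multiplications of $\ma$ by an $N\times r$ matrix. Over the whole tree, lines 3 and 5 take $O(m\log(2m)\,\nu r+m^2)=\Otil(\nu N)$ operations. Adding the cost of Lemma~\ref{lem:poly} completes the proof.
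\end{proof}

\section{Nested Submatrices as Shifts of One Matrix}
\label{sec:nested}

For a set $S$ with $\ma_S$ invertible, let $\ma^{\langle S\rangle}$ be the matrix of the same size as $\ma$ that equals $\ma_S^{-1}$ on $S\times S$ and is zero elsewhere.

\begin{lemma}
\label{lem:nested}
Let $\ma\in\R^{n\times n}$ be symmetric with bit complexity $\ell$ and at most $\nu$ nonzero entries. Let $m=2^h\le n$, and let $S_0\subseteq\dots\subseteq S_{m-1}\subseteq[n]$ be nonempty sets with $\|\ma_{S_j}^{-1}\|\le2^\ell$. In $\Otil(\nu+n)$ bit operations we can construct a symmetric matrix $\mahat$ and shifts $z_0,\dots,z_{m-1}$ with the following properties, for some $\ell'=O((h+1)\ell)$.
\begin{enumerate}
\item $\mahat$ has order $N$ with $n\le N\le(h+2)n$, and has $\nu+O((h+1)n)$ nonzero entries. Both $\mahat$ and the shifts have bit complexity $\ell'$.
\item $|z_j-z_k|\ge2^{-\ell'}$ for $j\ne k$, and $\|(\mahat-z_j)^{-1}\|\le2^{\ell'}$ for all $j$.
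\item For every $j$, the leading $n\times n$ block of $(\mahat-z_j)^{-1}$ is within $2^{-\ell}$ of $\ma^{\langle S_j\rangle}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scaling by a power of two changes $\ell$ by a constant factor, so assume $\norm{\ma}\le1$. Let $\kappa=2^\ell$, let $\delta=2^{-c\ell}$ for a large constant $c$, and put $\rho=\delta^4$.

\emph{The shifts.} If $j$ has binary digits $b_1\cdots b_h$, most significant first, set $z_j=\sum_{k=1}^hb_k\rho^k$. A dyadic interval $I$ at depth $l$ consists of all $j$ with some fixed first digits $b_1\cdots b_l$. Define
\[
d_I=\sum_{k=1}^lb_k\rho^k-\rho^{l+1},\qquad w_I=\delta^{2l+1}.
\]
If $j\in I$, then $\rho^{l+1}\le z_j-d_I\le3\rho^{l+1}$. If $j\notin I$, then one of the first $l$ digits differs, and so $|z_j-d_I|\ge\rho^l/4$. Since $w_I^2=\delta^2\rho^l$, we get
\begin{equation}
\label{eq:switch}
\frac{w_I^2}{z_j-d_I}\ge\frac1{3\delta^2}\quad\text{for }j\in I,\qquad\qquad \left|\frac{w_I^2}{z_j-d_I}\right|\le4\delta^2\quad\text{for }j\notin I .
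\end{equation}
Also $0\le z_j\le2\rho$, distinct shifts differ by at least $\rho^h/2$, and $|z_j-d_I|\ge\rho^{h+1}$ in all cases.

\emph{The matrix.} For $i\in[n]$, the set $\{j:i\notin S_j\}$ is an initial segment of $\{0,\dots,m-1\}$. Write it as a disjoint union of a family $\mathcal F_i$ of at most $h+1$ dyadic intervals. For every $i$ and $I\in\mathcal F_i$, add a new coordinate with diagonal entry $d_I$, and join it to coordinate $i$ by the entry $w_I$. This defines
\[
\mahat=\begin{bmatrix}\ma&\me\\ \me^\top&\md\end{bmatrix},
\]
where $\md$ is diagonal, each column of $\me$ has one nonzero entry, and $\norm{\me}\le1$. Part 1 is immediate.

\emph{The inverse.} Eliminating the new coordinates from $\mahat-z_j$ leaves the Schur complement $\ma+\mPsi$, where $\mPsi$ is diagonal and
\[
\mPsi_{ii}=-z_j+\sum_{I\in\mathcal F_i}\frac{w_I^2}{z_j-d_I}.
\]
If $i\in S_j$, no interval of $\mathcal F_i$ contains $j$, and \eqref{eq:switch} gives $|\mPsi_{ii}|\le6(h+1)\delta^2$. If $i\notin S_j$, exactly one of them contains $j$, and $\mPsi_{ii}\ge1/(4\delta^2)$.

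The principal submatrix of $\ma+\mPsi$ outside $S_j$ therefore has an inverse of norm at most $8\delta^2$. Eliminating it as well leaves $\ma_{S_j}$ plus a matrix of norm at most $14(h+1)\delta^2$. The block inverse formula now gives
\[
\big\|(\ma+\mPsi)^{-1}-\ma^{\langle S_j\rangle}\big\|=O\big((h+1)\kappa^2\delta^2\big),
\]
which proves part 3 for large $c$. Finally, $\|(\ma+\mPsi)^{-1}\|\le2\kappa$ and $\|(\md-z_j)^{-1}\|\le\rho^{-h-1}$. The same formula bounds $\|(\mahat-z_j)^{-1}\|$ by $O(\kappa\rho^{-2h-2})$, which proves part 2.
\end{proof}

The dyadic decomposition keeps the numbers short. One could instead use a single new coordinate per row and shifts in geometric progression. The entries would then need about $m\ell$ bits, and this extra factor of $m$ would cancel the gain of Theorem~\ref{thm:shift}.

\section{Sequences of Systems and Triangular Factorizations}
\label{sec:main}

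We use Sections~\ref{sec:key} and~\ref{sec:nested} to solve systems at $m$ evenly spaced points of the sequence. The Woodbury identity then handles the systems in between.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By padding with an identity block and zero updates, we may assume that $n$ is a power of two. Let $m\le n$ be a power of two and $r=n/m$. For $0\le j<m$, let $\matu_j,\mv_j,\mb_j\in\R^{n\times r}$ have the columns $\vu_t,\vv_t,\vb_t$ with $jr<t\le(j+1)r$. Below, every lemma and theorem is invoked with a large enough constant multiple of its precision parameter.

\emph{Step 1: the systems in $\mm_{jr}$.} Let $\matu$ and $\mv$ contain all the vectors $\vu_t$ and $\vv_t$, and define
\[
\mn=\begin{bmatrix}\mm_0&\matu\\-\mv^\top&\mi\end{bmatrix},\qquad \ma=\begin{bmatrix}0&\mn\\ \mn^\top&0\end{bmatrix}.
\]
The matrix $\ma$ is symmetric, has order $4n$, and has $O(\nu)$ nonzero entries. If $\bar\matu,\bar\mv$ denote the first $t$ columns of $\matu,\mv$, then
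\[
\mn_{[n+t]}^{-1}=\begin{bmatrix}\mm_t^{-1}&-\mm_t^{-1}\bar\matu\\ \bar\mv^\top\mm_t^{-1}&\mi-\bar\mv^\top\mm_t^{-1}\bar\matu\end{bmatrix},
\]
which has norm $2^{O(\ell)}$. Let $S_j$ consist of the first $n+jr$ coordinates of each half of $\ma$. These sets are nested, $\|\ma_{S_j}^{-1}\|\le2^{O(\ell)}$, and $\mm_{jr}^{-1}$ is a block of $\ma^{\langle S_j\rangle}$ in a position that does not depend on $j$.

Apply Lemma~\ref{lem:nested} to $\ma$. Then apply Theorem~\ref{thm:shift} to $\mahat$, with the right-hand sides $[\,\matu_j\ \ \mb_j\,]$ padded by zero rows. These have $2r\le N/m$ columns. For any desired constant $C$, we obtain
\[
\mw_j=\mm_{jr}^{-1}\matu_j\quad\text{and}\quad\mz_j=\mm_{jr}^{-1}\mb_j\qquad(0\le j<m)
\]
to error $2^{-C\ell}$, with probability at least $3/4$. Since $N=\Otil(n)$ and $\ell'=\Otil(1)$, this takes $\Otil(\nu n+n^\omega m^{1-\omega})$ operations on $\Otil(m)$-bit numbers. We round the results to $O(\ell)$ bits.

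\emph{Step 2: the systems in between.} Fix $j$, and let $\mf=\mi+\mv_j^\top\mw_j\in\R^{r\times r}$. For $t\in[r]$, a bar now denotes the first $t$ columns of a matrix. The Woodbury identity gives
\[
\mm_{jr+t}^{-1}=\mm_{jr}^{-1}-\bar\mw_j\,\mf_{[t]}^{-1}\,\bar\mv_j^\top\mm_{jr}^{-1},\qquad \mf_{[t]}^{-1}=\mi-\bar\mv_j^\top\mm_{jr+t}^{-1}\bar\matu_j .
\]
In particular $\|\mf_{[t]}^{-1}\|\le2^{O(\ell)}$, so Lemma~\ref{lem:dense} applies to $\mf=\ml\mr$. Since the factors are triangular, $\mf_{[t]}^{-1}=(\mr^{-1})_{[t]}(\ml^{-1})_{[t]}$. It follows that $\mm_{jr+t}^{-1}\vb_{jr+t}$ is column $t$ of
\begin{equation}
\label{eq:finish}
\mz_j-\mw_j\,\mr^{-1}\operatorname{triu}\big(\ml^{-1}\mv_j^\top\mz_j\big),
\end{equation}
where $\operatorname{triu}$ sets the entries below the diagonal to zero. All matrices in \eqref{eq:finish} have norm $2^{O(\ell)}$, and $\ml^{-1},\mr^{-1}$ depend on $\mf$ with Lipschitz constant $2^{O(\ell)}$. So the error from Step 1 is amplified by at most $2^{O(\ell)}$. Evaluating \eqref{eq:finish} takes $\Otil(mr^\omega)$ operations for each $j$. In total this is $\Otil(n^\omega m^{2-\omega})$ operations on $\Otil(1)$-bit numbers.

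\emph{Cost.} The two steps take
\[
\Otil\big(\nu nm+n^\omega m^{2-\omega}\big)
\]
bit operations. Choosing $m$ within a constant factor of $n\nu^{-1/(\omega-1)}$ gives the first bound. Choosing $m=n$ gives $\Otil(\nu n)$ arithmetic operations on $\Otil(n)$-bit numbers.

\emph{Verification.} Each residual $\mm_t\vx_t-\vb_t$ can be computed exactly with $O(\nu)$ operations on $\Otil(1)$-bit numbers. We accept if all residuals have norm at most $2^{-2\ell}$, which implies the stated accuracy. For large $C$ a successful run is accepted. If a run is rejected, or exceeds its bounds on time or word length, we start again. The expected number of runs is at most $4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
\emph{Part 1.} Take $\mm_0=\mi$, $\vu_t=\vb_t=\ve_t$ and $\vv_t=\ma^\top\ve_t-\ve_t$. The matrix $\mm_t$ has the first $t$ rows of $\ma$ and the last $n-t$ rows of $\mi$. It is block upper triangular with diagonal blocks $\ma_{[t]}$ and $\mi$. Hence $\|\mm_t^{-1}\|\le2^{O(\ell)}$, and $\mm_t^{-1}\ve_t$ is the last column of $\ma_{[t]}^{-1}$ padded with zeros.

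Since $\ma_{[t]}^{-1}=(\mr^{-1})_{[t]}(\ml^{-1})_{[t]}$, this vector is column $t$ of $\mr^{-1}$. So Theorem~\ref{thm:main} gives $\mr^{-1}$, and with it the pivots $\mr_{tt}$. Applied to $\ma^\top$, it gives the last row of each $\ma_{[t]}^{-1}$, which is row $t$ of $\ml^{-1}$ divided by $\mr_{tt}$. Finally,
\[
\ml=\ma\mr^{-1}\qquad\text{and}\qquad\mr=\ml^{-1}\ma
\]
take $O(n\nu)$ operations. By Lemma~\ref{lem:dense}, all four matrices have norm $2^{O(\ell)}$. So precision $O(\ell)$ suffices throughout.

\emph{Part 2.} By interlacing, $\|\ma_{[t]}^{-1}\|\le2^\ell$ for all $t$. If $\md$ is the diagonal of $\mr$, then $\mc=\ml\md^{1/2}$ and $\mc^{-1}=\md^{-1/2}\ml^{-1}$. The pivots lie in $[2^{-\ell},2^{O(\ell)}]$, so their square roots are computed to precision $O(\ell)$ with $\Otil(1)$ operations each. For a matrix that is only semidefinite, apply this to $\ma+2^{-\ell-1}\mi$ with a large enough multiple of $\ell$.

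\emph{Part 3.} The matrix $\ma^\top\ma$ need not be sparse, so we apply part 1 to
\[
\begin{bmatrix}\mi&\ma\\-\ma^\top&0\end{bmatrix}.
\]
Each leading principal submatrix is either an identity matrix or has the Schur complement $(\ma^\top\ma)_{[t]}\succeq2^{-\ell}\mi$ for some $t$. Its inverse therefore has norm $2^{O(\ell)}$. The trailing blocks of the LU factors are the LU factors of $\ma^\top\ma$, and the same holds for their inverses. As in part 2, we obtain the Cholesky factor $\mc$ of $\ma^\top\ma$ and its inverse. Then $\mr=\mc^\top$, and $\mq=\ma\mr^{-1}$ takes $O(n\nu)$ more operations.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

We showed that the triangular factors of a sparse poly-conditioned matrix can be computed in $\Otil(n^2\nu^{(\omega-2)/(\omega-1)})$ bit operations, or in $\Otil(n\nu)$ arithmetic operations, whatever the fill-in. The long numbers of the block Krylov method, which obstructed batch solves, turn out to have room for a whole sequence of systems.

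Three limitations remain. First, for $\nu=O(n)$ we reach the output size $n^2$ only in arithmetic operations. We do not know whether $\Otil(n^2)$ bit operations suffice, as they do for one system \cite{Kel26}. Second, the updates must be known in advance. Our results therefore do not cover pivoting rules that depend on computed values, or the adaptive updates of an interior point method. Third, the algorithms are randomized, and their running time is polynomial rather than nearly linear in $\ell$.

\appendix
\section{Omitted Proofs}
\label{sec:app}

In both recursions below, the input of the second recursive call depends on the output of the first. We start by checking that errors nevertheless grow only with the depth.

\begin{lemma}
\label{lem:errors}
Consider a recursive algorithm of depth $h$ in which each call makes at most two recursive calls and evaluates $O(1)$ other maps. Let $\Gamma\ge2$. Suppose that each of these maps, and the function computed by each call, is defined and $\Gamma$-Lipschitz within distance $1/\Gamma$ of its argument in the exact execution, and that the recursion is valid there. Then there is a constant $C$ such that evaluating every map with additive error $\delta\le\Gamma^{-C(h+1)}$ gives output error at most $\delta\,\Gamma^{C(h+1)}$.
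\end{lemma}

\begin{proof}
Measure the error of a call against the exact function of the input \emph{that it actually receives}. Let $E_k$ be the largest such error at depth $k$. Let $\theta_k$ be the largest distance between an input received at depth $k$ and the corresponding input of the exact execution. A call is a composition of $O(1)$ Lipschitz steps, each performed with error at most $E_{k+1}+\delta$. So for a constant $c$,
\[
E_k\le\Gamma^c(E_{k+1}+\delta),\qquad \theta_{k+1}\le\Gamma^c(\theta_k+E_{k+1}+\delta),
\]
as long as all arguments stay in the stated neighborhoods. We have $E_{h+1}=0$ and $\theta_0=0$. The first recurrence gives $E_k\le\delta\,\Gamma^{O(h+1)}$, and the second then gives $\theta_k\le\delta\,\Gamma^{O(h+1)}$. For large $C$, induction over the steps of the execution shows that no argument leaves its neighborhood.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
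Column $t$ of $\mr^{-1}$ is the last column of $\mm_{[t]}^{-1}$, padded with zeros. Row $t$ of $\ml^{-1}$ is the last row of $\mm_{[t]}^{-1}$ times the pivot $\mr_{tt}$, which is the Schur complement of $\mm_{[t-1]}$ in $\mm_{[t]}$. Also $\ml=\mm\mr^{-1}$ and $\mr=\ml^{-1}\mm$. So all four matrices are polynomials of bounded degree in $\mm$ and the inverses $\mm_{[t]}^{-1}$. This gives the norm and Lipschitz bounds.

To compute them, split $\mm$ into $2\times2$ blocks and recursively factor $\mm_{11}=\ml_{11}\mr_{11}$. Set $\ml_{21}=\mm_{21}\mr_{11}^{-1}$ and $\mr_{12}=\ml_{11}^{-1}\mm_{12}$, and recursively factor $\mm_{22}-\ml_{21}\mr_{12}$. The inverses follow from the block triangular formula. This takes $\Otil(s^\omega)$ operations.

In the exact execution, every input is the Schur complement of some $\mm_{[t]}$, with $t\ge0$, in some $\mm_{[t']}$. It has norm $2^{O(\beta)}$, and the inverses of its leading submatrices are blocks of inverses of leading submatrices of $\mm$. Thus Lemma~\ref{lem:errors} applies with $\Gamma=2^{O(\beta)}$ and $h=\lceil\log_2s\rceil$.
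\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:toeplitz}]
Let $\mf=\frac12(\mi+\mDelta)(\mi-\mDelta)^{-1}=\frac12\mi+\mDelta+\mDelta^2+\cdots$. For every matrix $\mx$,
\[
(\mi-\mDelta)(\mf\mx+\mx\mf^\top)(\mi-\mDelta)^\top=\mx-\mDelta\mx\mDelta^\top .
\]
Hence for every $\matu$, the equation $\mf\mx+\mx\mf^\top=\matu\mSigma\matu^\top$ has the unique solution
\[
\mathcal T(\matu)=\sum_{k=0}^{d-1}\mDelta^k(\mi-\mDelta)\matu\mSigma\matu^\top(\mi-\mDelta)^\top(\mDelta^\top)^k .
\]
This matrix is applied to $O(s)$ columns by two block Toeplitz products. We have $\mt=\mathcal T(\matu)$ for $\matu=(\mi-\mDelta)^{-1}\mv$.

Put $\mw=\mt^{-1}\matu$. Then $\mf^\top\mt^{-1}+\mt^{-1}\mf=\mw\mSigma\mw^\top$. So $\mt^{-1}$ is given by the same formula, with $\mw$ and $\mDelta^\top$ in place of $\matu$ and $\mDelta$. It therefore suffices to compute $\mw$ from $\matu$.

If $d=1$, then $\mt=\matu\mSigma\matu^\top$ and we use Lemma~\ref{lem:dense}. Otherwise split the rows and columns into halves. The matrix $\mf$ is block lower triangular, and both diagonal blocks equal the corresponding matrix $\mf'$ of half the size. Hence $\mt_{11}=\mathcal T(\matu_1)$. Let $\ms$ be the Schur complement of $\mt_{11}$, and let $\me=[\,-\mt_{21}\mt_{11}^{-1}\ \ \mi\,]$. The matrix $\mt\me^\top$ has top block zero and bottom block $\ms$, so $\me\mf\mt\me^\top=\mf'\ms$. Multiplying the equation for $\mt$ by $\me$ and $\me^\top$ shows that $\ms=\mathcal T(\me\matu)$. We can therefore compute
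\[
\mw_1=\mathcal T(\matu_1)^{-1}\matu_1,\qquad \matu'=\matu_2-\mt_{21}\mw_1,\qquad \mw_2=\mathcal T(\matu')^{-1}\matu',\qquad
\mw=\begin{bmatrix}\mw_1-\mt_{11}^{-1}\mt_{12}\mw_2\\ \mw_2\end{bmatrix}.
\]
Here $\mw_1$ and $\mw_2$ come from recursive calls, and $\mt_{11}^{-1}$ is applied through its formula in terms of $\mw_1$. Each call adds $O(1)$ block Toeplitz products, so the total is $\Otil(ds^\omega)$ operations.

The recursion is valid whenever $\mathcal T(\matu)$ is positive definite. Leading blocks and Schur complements keep their eigenvalues in $[2^{-\beta},2^\beta]$. The norm of the generator grows by a factor of at most $1+2^{2\beta}$ per level. So in the exact execution all matrices have norm $2^{O(\beta\log(2d))}$. The maps involved are polynomials of bounded degree and the function $\matu\mapsto\mathcal T(\matu)^{-1}\matu$. Lemma~\ref{lem:errors} thus applies with $h=\log_2d$ and $\Gamma=2^{O(\beta\log(2d))}$. Evaluating each map to $O(\beta\log^2(2d))$ bits gives $\mw$, and then $\mt^{-1}\mb$, to the required accuracy.
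\end{proof}

\end{document}
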